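# What does an unknown covariance cost? Exact limits for clustering from one or several views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering is routinely applied to high-dimensional data whose within-cluster covariance is unknown, and often to several views of the same samples. When the covariance is known, the best accuracy for a two-component Gaussian mixture is understood exactly in the proportional regime. When it is unknown, existing optimality results need the sample size to outgrow the dimension. Neither the optimal error nor the threshold for beating a random guess has been determined, even for one view. We determine both, for any fixed number of views, at all signal strengths outside a set of measure zero. With one view and aspect ratio $c$, the transition is always discontinuous. It occurs at a squared Mahalanobis separation of about $1.86\,c^{1/4}$ for small $c$, compared with $c^{1/2}$ when the covariance is known. A second view restores the order $c^{1/2}$. The threshold of canonical correlation analysis is optimal for two equal views of small aspect ratio, and is strictly suboptimal for large aspect ratios. The proof computes the free energy of a planted spin system whose couplings are a weighted sum of random projections, with no high-temperature assumption.

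## 1 Introduction

Many datasets contain several groups of measurements on the same samples, such as the audio and video of a recording or the text and links of a web page [1]. A standard model gives sample $j$ a hidden label $z_j\in\{\pm1\}$. View $i$ then records a vector with law $\mathcal N(z_j\mu_i,\Sigma_i)$ in $\mathbb R^{p_i}$, and the views are independent given the label. The strength of a view is its separation $\Delta_i=\mu_i^\top\Sigma_i^{-1}\mu_i$. We ask how well the labels can be recovered when each $p_i$ is comparable to the sample size $n$ and nothing is known about the $\Sigma_i$.

A known covariance can be removed by whitening, which leaves a rank-one matrix in white noise. The threshold and optimal accuracy for that model were predicted in [2] and established in [3]. For one view with $p/n\to c$, the threshold is $\Delta=\sqrt c$.

Much less is known for an unknown covariance. Chen and Zhang [4] obtain the optimal error exponent in low dimension. Davis, Díaz and Wang [5], whose work is closest to ours, show that a Max-Cut program attains the optimal exponent when the separation diverges and $n$ exceeds $p$ by a logarithmic factor. For two views, Chaudhuri et al. [1] give sufficient conditions for clustering by canonical correlation analysis (CCA). In the proportional regime, the phase transition of sample CCA is known exactly [6, 7], and optimal spectral methods have been found for correlated two-view models [8] and multi-view Wigner models [9]. To our knowledge, no sharp result covers discrete labels together with unknown covariances.

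The obstacle is that eliminating $\Sigma_i$ replaces the data matrix by a random projection, whose entries are dependent. The posterior becomes an Ising model with orthogonally invariant couplings. Replica calculations predict free energies of this type [10, 11], and our formula has the form they suggest. The proofs we know of require high temperature [12, 13] or a Gaussian matrix factor [14].

Our contributions are as follows; Table 1 collects the resulting thresholds.

- We derive the limiting minimax misclassification rate, over all estimators, for any fixed number of views with arbitrary unknown covariances (Theorem 1).
- For one view, we show that the risk jumps at a finite threshold for every $c<1$, and we find the behavior of this threshold as $c\to0$ and $c\to1$ (Corollary 1).
- For several views, we give explicit conditions under which the CCA threshold is optimal for clustering, and conditions under which it is not (Proposition 1).

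The main technical step is a pair of integration by parts identities on the Grassmannian. One expresses the derivative of the free energy through the overlaps of two posterior samples inside and outside each column space. The other determines these overlaps from their sum. Together they give a closed Hamilton–Jacobi equation in the sense of Mourrat [15], which we solve by the adaptive interpolation of Barbier and Macris [16].

Section 2 sets up the model, Section 3 gives the limiting risk, and Section 4 compares it with CCA. Section 5 discusses limitations. Full proofs are in the Supplementary Material.

| Covariance | Views | Threshold | Source |
|---|---|---|---|
| Known | One | $\Delta=\sqrt c$ | [2, 3] |
| Unknown | One, $c\to0$ | $\Delta\approx1.86\,c^{1/4}$ | Corollary 1 |
| Unknown | One, $c\to1$ | $\Delta=4^{(1+o(1))/(1-c)}$ | Corollary 1 |
| Unknown | Two equal, $c\le1/20$ | $\Delta/(1+\Delta)=\sqrt{c/(1-c)}$ | Remark 1 |

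**Table 1.** Separation above which clustering can beat a random guess.

## 2 Problem formulation

We write $N$ for a standard normal variable and $\Phi$ for its distribution function. For an orthogonal projection $P$, we set $P^\perp=I-P$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Logarithms are natural.

### 2.1 Model setup

For $i=1,\dots,M$ we observe

$$X_i=z\mu_i^\top+G_i\Sigma_i^{1/2}\in\mathbb R^{n\times p_i},$$

where $z\in\{\pm1\}^n$ and the $G_i$ are independent matrices of independent standard normal entries.

**Assumption 1.** The number of views $M\ge1$ and the numbers $\Delta_i>0$ are fixed, and $p_i/n\to c_i\in(0,1)$. The parameter space consists of all $z$, $\mu_i$ and $\Sigma_i\succ0$ such that

$$|\mu_i^\top\Sigma_i^{-1}\mu_i-\Delta_i|\le\eta_n\quad\text{for all } i,$$

where $\eta_n$ is any sequence with $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$.

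Labels are identifiable only up to a global sign. The minimax misclassification rate is therefore

$$\mathcal R_n=\inf_{\hat z}\ \sup_{z,\mu,\Sigma}\ \mathbb E\left[\frac12\Big(1-\frac{|\hat z^\top z|}{n}\Big)\right],$$

where the infimum runs over all estimators with values in $\{\pm1\}^n$, possibly randomized. A random guess has limiting risk $1/2$.

### 2.2 Projections and weights

Let $P_i$ project onto the column space of $X_i$. It is unchanged by invertible linear maps of the features. Define

$$\alpha_i=\frac{c_i+\Delta_i}{1+\Delta_i},\qquad w_i=\frac{\Delta_i(1+\Delta_i)}{c_i+\Delta_i},\qquad a_i(u)=\frac{2c_i}{1-u+\sqrt{(1-u)^2+4c_iu}}\quad(u\ge0).$$

In our model $z^\top P_iz/n\to\alpha_i$. For a uniformly random projection the limit is $c_i$, and tilting the uniform law by $\exp(u\,z^\top P_iz/2)$ moves it to $a_i(u)$. Since $a_i(w_i)=\alpha_i$, it is natural to score a labeling $x$ by

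$$\exp\Big(\tfrac12\,x^\top\Big(\sum_i w_iP_i\Big)x\Big).\tag{1}$$

Sums of column-space projections go back to Carroll's generalized CCA [17]. For $M=1$, maximizing (1) is the program of [5]. The weights $w_i$ are those that Baharav et al. [18] showed to be optimal for averaging projections onto leading singular vectors under white noise.

## 3 Analysis of the minimax risk

### 3.1 A single view

We begin with the consequence of our main theorem for ordinary clustering. Let

$$\theta=\min_{0<x<1}\frac{-\log(1-x)-x}{x^4}\approx1.976 .$$

**Corollary 1.** *Under Assumption 1 with $M=1$, there is a threshold $\Delta^\star(c)\in(0,\infty)$ such that*

$$\mathcal R_n\to\tfrac12\ \text{ if }\Delta<\Delta^\star(c),\qquad \limsup_n\mathcal R_n\le\Phi(-\sqrt c)\ \text{ if }\Delta>\Delta^\star(c).$$

*Moreover, $\Delta^\star(c)\sim(6\theta c)^{1/4}$ as $c\to0$, and $\Delta^\star(c)=4^{(1+o(1))/(1-c)}$ as $c\to1$.*

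Thus any sample size $n=(1+\varepsilon)p$ suffices at a large enough constant separation. For weak signals the cost of an unknown covariance is substantial: about $11.9\,p/\Delta^4$ samples are needed in place of $p/\Delta^2$.

### 3.2 Any number of views

Let $\varphi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma N)$, an increasing bijection from $[0,\infty)$ to $[0,1)$. For $q\in[0,1]$ define

$$\Gamma(q)=\sum_{i=1}^M w_i\big[\alpha_i-a_i\big(w_i(1-q)\big)\big],\qquad \Psi(q)=\frac12\int_0^q\big[\Gamma(u)-\varphi^{-1}(u)\big]\,du .$$

Let $q_-$ and $q_+$ be the smallest and largest maximizers of $\Psi$.

**Theorem 1.** *Under Assumption 1,*

$$\Phi\big(-\sqrt{\Gamma(q_+)}\big)\le\liminf_n\mathcal R_n\le\limsup_n\mathcal R_n\le\Phi\big(-\sqrt{\Gamma(q_-)}\big).$$

*With the other parameters fixed, $q_-=q_+$ for all but countably many $\Delta_1$, and the two bounds then coincide.*

One can read $\Gamma(q)$ as the signal-to-noise ratio that the views supply about one label when the other labels are known with overlap $q$. Each view contributes its own term, and every maximizer solves $q=\varphi(\Gamma(q))$. At full overlap,

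$$\Gamma(1)=\sum_i\frac{(1-c_i)\Delta_i^2}{c_i+\Delta_i}.$$

For one view, this gives the classical error of Fisher's discriminant trained with labels [19].

The proof has three parts. Appendix A solves the Bayesian model whose likelihood is exactly (1), in the presence of weak side information. Appendix B.1 constructs a prior on the means under which the data carry essentially no more information than that model. Appendix B.2 removes the side information and transfers the resulting estimator to the original data.

## 4 Comparison with canonical correlation analysis

Two explicit quantities describe $\Psi$ near its endpoints:

$$\varrho=\sum_i\frac{(1-c_i)\Delta_i^2}{(1-c_i)\Delta_i^2+c_i(1+\Delta_i)^2},\qquad I_i=\log(1+\Delta_i)-c_i\log\Big(1+\frac{\Delta_i}{c_i}\Big).$$

For $M=2$, the condition $\varrho>1$ rearranges to

$$\frac{\Delta_1\Delta_2}{(1+\Delta_1)(1+\Delta_2)}>\sqrt{\frac{c_1c_2}{(1-c_1)(1-c_2)}} .$$

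The left side is the squared population canonical correlation, so this is the CCA threshold of [6].

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) If $\varrho>1$ or $\sum_iI_i>2\log2$, then $\limsup_n\mathcal R_n<1/2$.*

*(b) If $\varrho\le1$ and $(c_i+\Delta_i)^3\le c_i(1-c_i)^2$ for every $i$, then $\mathcal R_n\to1/2$.*

The proof is in Appendix C.

**Remark 1.** For two equal views with $c\le1/20$, the clustering threshold equals the CCA threshold.

*Justification.* Put $\zeta=\sqrt{c/(1-c)}$. Then $\varrho=1$ at $\Delta=\zeta/(1-\zeta)$. At this value the second condition in (b) reads $\zeta(1+\zeta)^3\le(1-\zeta)^3$, which holds for $\zeta\le19^{-1/2}$. The condition then holds for all smaller $\Delta$ as well. ∎

**Remark 2.** Clustering can be possible strictly below the CCA threshold.

*Justification.* For two equal views with $c=2/5$, we have $\varrho=1$ at $\Delta=2+\sqrt6$. There $I_1=I_2>0.697>\log 2$, so (a) still applies at slightly smaller $\Delta$. If $c_1+c_2\ge1$, then $\varrho<1$ at all separations, whereas $I_i\to\infty$ as $\Delta_i\to\infty$. ∎

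## 5 Discussion

We have determined the optimal accuracy of clustering with unknown covariances in the proportional regime. With one view and a weak signal, the covariance can imitate the signal in second moments, and the threshold has order $c^{1/4}$. Conditional independence of a second view prevents this and returns it to order $c^{1/2}$.

Our results concern two symmetric clusters and treat the separations as known up to $o(1)$. The estimator in the proof takes exponential time. For one view this may be unavoidable, since [5] conjectures that efficient methods need a quadratic sample size. We leave open when the multi-view risk can be attained in polynomial time, whether it can be attained without knowing the separations, and how the formula extends to more clusters.

---

# Supplementary Material

## A Proofs for the tilted model

We drop the index $i$ when discussing a single view. The parameters $b_i$ and $h$ introduced below range over $[0,B]$ for an arbitrary fixed $B$. Constants $C$ and $o(1)$ terms in Lemmas 2 and 3 are uniform over this range.

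### A.1 Preliminaries

We use the following standard facts about the binary-input Gaussian channel, whose minimum mean squared error is $1-\varphi$ (see [20]):

$$0<\varphi'(\gamma)<1\ \ (\gamma>0),\qquad \varphi(\gamma)=\gamma-\gamma^2+\tfrac53\gamma^3+O(\gamma^4),\qquad \int_0^1\varphi^{-1}=2\log2.\tag{S1}$$

The number $a=a(u)$ is the unique root in $[0,1]$ of $a-c=ua(1-a)$. The function $a$ is increasing, with inverse

$$\beta(t)=\frac{1-c}{1-t}-\frac ct .$$

Put $\omega(u)=1+u(2a(u)-1)=\sqrt{(1-u)^2+4cu}$. Implicit differentiation gives

$$a'(u)=\frac{a(1-a)}{\omega(u)},\qquad u^2a'(u)=\frac{(a-c)^2}{(a-c)^2+c(1-c)}.\tag{S2}$$

For $b\ge0$, $q\in[0,1]$ and $v=1-q$, define

$$\gamma(b,q)=b[a(b)-a(bv)],\qquad \xi(b,q)=\frac12\int_0^q\gamma(b,u)\,du,\qquad H=\partial_b\xi,$$

$$q^\parallel(b,q)=a(b)-v\,a(bv),\qquad q^\perp(b,q)=q-q^\parallel(b,q).$$

**Lemma 1.**

*(i) $H(b,q)=b\,q^\parallel q^\perp/(2\omega(b))$.*

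*(ii) $H(b,\cdot)$ is convex and nondecreasing. If $b>0$, it is strictly increasing, and $q^\parallel,q^\perp>0$ for $q>0$.*

*(iii) $2\xi(w,1)=w\alpha-\int_0^wa=c\log\frac c\alpha+(1-c)\log\frac{1-c}{1-\alpha}=I$.*

*Proof.* Let $d=a(b)-a(bv)$. Since $2\xi=bq\,a(b)-\int_{bv}^ba$, we have $2H=bq\,a'(b)-vd$. Expanding $q^\parallel q^\perp$ and using the quadratic equations for $a(b)$ and $a(bv)$ gives

$$b\,q^\parallel q^\perp=(a(b)-c)\,q-vd\,\omega(b).$$

By (S2), $a(b)-c=b\,a'(b)\,\omega(b)$. This proves (i).

For $v>0$,

$$2\,\partial_q^2H=v^{-2}\,\partial_b\big[(bv)^2a'(bv)\big].$$

By (S2) this is nonnegative, and it is positive when $b>0$. Also $H(b,0)=\partial_qH(b,0)=0$. For $b,q>0$, the numbers $q^\parallel$ and $q^\perp$ therefore have positive product and positive sum. This proves (ii).

Part (iii) follows from $w\alpha-\int_0^wa=\int_c^\alpha\beta$. ∎

### A.2 The model and its free energy

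Fix $b\in[0,B]^M$ and let $z$ be uniform on $\{\pm1\}^n$. Given $z$, we observe three independent kinds of data.

- Independent projections $P_i$ of rank $p_i$, with densities $e^{b_iz^\top P_iz/2}/C_i(b_i)$ with respect to the uniform law. The normalizer does not depend on $z$.
- The vector $y_h=hz+\mathsf B_h$, where $\mathsf B$ is a standard Brownian motion in $\mathbb R^n$.
- Independent hints $s_j$, equal to $0$ with probability $1-\epsilon$ and to $\pm1$ with probabilities $\epsilon(1\pm\delta z_j)/2$. Here $\epsilon\in[0,1)$ and $\delta\in(0,1)$ are fixed.

The likelihood ratio of a labeling $x$ against pure noise is

$$L_x=\prod_i\frac{e^{b_ix^\top P_ix/2}}{C_i(b_i)}\cdot e^{x^\top y_h-nh/2}\cdot\prod_j(1+\delta s_jx_j).$$

Set $Z=2^{-n}\sum_xL_x$ and $F_n(b,h,\epsilon)=\frac1n\mathbb E\log Z$. Let $m$ and $K$ be the posterior mean and covariance of $z$, and let $\bar q=\mathbb E\|m\|^2/n$. We write $x^1,x^2,\dots$ for independent posterior samples. Given the data, $z$ is distributed as one more such sample.

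The process $W_h=y_h-\int_0^hm_t\,dt$ is a Brownian motion, and Itô's formula gives the usual filtering identities [21]:

$$dm=K\,dW,\qquad d\log Z=m^\top dW+\tfrac12\|m\|^2dh.\tag{S3}$$

Hence

$$\partial_hF_n=\frac{\bar q}2,\qquad \partial_h\bar q=\frac{\mathbb E\|K\|_F^2}{n}\in[0,n],\qquad \int_0^\infty\mathbb E\|K\|_F^2\,dh\le n.\tag{S4}$$

Let $\tilde m_j$ be the posterior mean of $z_j$ given all data except $s_j$. Revealing $s_j$ multiplies $Z$ by $1+\delta s_j\tilde m_j$, so

$$\partial_\epsilon F_n=\frac1n\sum_j\mathbb E\,g_\delta(\tilde m_j),\qquad g_\delta(t)=\frac12\sum_\pm(1\pm\delta t)\log(1\pm\delta t)=\sum_{k\ge1}\frac{(\delta t)^{2k}}{2k(2k-1)}.\tag{S5}$$

Identities (S3)–(S5) remain valid if the projections are replaced by any other observation of $z$.

At $b=0$ the coordinates decouple, and $F_n$ equals

$$\psi_\epsilon(h)=\frac12\int_0^h\varphi+\epsilon\,\mathbb E\,g_\delta\big(\tanh(h+\sqrt hN)\big),\qquad 0\le2\psi_\epsilon'<1 .$$

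Write $\Gamma_b(q)=\sum_i\gamma_i(b_i,q)$ and $\Xi_b(q)=\sum_i\xi_i(b_i,q)$, so that $\Gamma_w=\Gamma$. Define

$$\Theta(q;b,h,\epsilon)=\psi_\epsilon\big(h+\Gamma_b(q)\big)-\tfrac12q\,\Gamma_b(q)+\Xi_b(q),\qquad F=\max_{q\in[0,1]}\Theta .$$

**Proposition 2.** *$F_n(b,h,\epsilon)\to F(b,h,\epsilon)$ for all $b$, $h$, $\epsilon$ and $\delta$ as above.*

We prove this in Section A.5. We first record three properties of the maximizers of $\Theta$ when $b\ne0$.

**(P1)** We have $\partial_q\Theta=\frac12\Gamma_b'(q)\,[2\psi'_\epsilon(h+\Gamma_b(q))-q]$ with $\Gamma_b'>0$. This is nonnegative at $q=0$ and negative at $q=1$. So every maximizer solves $q=2\psi'_\epsilon(h+\Gamma_b(q))$. At a maximizer, it follows that $\partial_h\Theta=q/2$ and $\partial_{b_i}\Theta=H_i(b_i,q)$.

**(P2)** By the envelope theorem, the one-sided derivatives of $F$ in $h$ and $b_i$ are these expressions evaluated at the extreme maximizers. Left and right derivatives of a function can differ at only countably many points. Using Lemma 1(ii), the maximizer is therefore unique for all but countably many $h$, and for all but countably many $b_1>0$, when the other parameters are fixed. By continuity of $\Theta$, limits of maximizers are maximizers.

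**(P3)** Young's inequality gives $\int_0^\gamma\varphi+\int_0^q\varphi^{-1}\ge\gamma q$, with equality when $q=\varphi(\gamma)$. Thus $\Theta(q;w,0,0)\ge\Psi(q)$, with equality at maximizers of $\Theta$. The two functions have the same maximizers. Since $w_1=\beta_1(\alpha_1)$ is strictly increasing in $\Delta_1$, (P2) gives the last claim of Theorem 1.

### A.3 Integration by parts

For $u\in\mathbb R^n$, let $D_u$ denote differentiation along the vector field

$$P\mapsto Puu^\top P^\perp+P^\perp uu^\top P$$

on projections of rank $p$. In particular, $D_u(x^\top Px)=2(x^\top Pu)(x^\top P^\perp u)$.

This field is the gradient of $u^\top Pu$ in the Frobenius metric. To compute its divergence, choose a basis in which $P$ projects onto the first $p$ coordinates. For $j\le p<k$, rotation by the angle $t/\sqrt2$ in the $(j,k)$ plane is a unit-speed geodesic. Along it, $u^\top Pu$ has second derivative $u_k^2-u_j^2$ at $t=0$. Summing over these orthonormal directions gives the Laplacian $p\|u\|^2-n\,u^\top Pu$. Hence, for smooth $f$ and the uniform law $dP$,

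$$\int D_uf\,dP=\int\big(n\,u^\top Pu-p\|u\|^2\big)f\,dP.\tag{S6}$$

Let $A=z^\top Pz/n$. Suppose the law of $P$ given $z$ is invariant under rotations fixing $z$. Then we may write

$$P=O\,\Pi_A\,O^\top,\qquad \|\Pi_A-\Pi_{A'}\|\le|\sqrt A-\sqrt{A'}|+|\sqrt{1-A}-\sqrt{1-A'}|.\tag{S7}$$

Here $O$ is a uniform rotation of $z^\perp$, independent of $A$. The matrix $\Pi_A$ projects onto the span of $\sqrt{A/n}\,z+\sqrt{1-A}\,e_1,\ e_2,\dots,e_p$, for fixed orthonormal vectors $e_k\perp z$.

Call a function $G$ of the data *regular* if it is smooth and $Cn$-Lipschitz in each $P_i$ for the operator norm, is $\sqrt n$-Lipschitz in $y_h$, and changes by at most $C$ when one hint changes.

**Lemma 2.** *In the tilted model, $\mathbb EA_i=a_i(b_i)+o(1)$ and $\operatorname{Var}A_i\le C/n$. If $G$ is regular, then $\operatorname{Var}(G\mid z)\le Cn$. If in addition $G$ does not depend on $b$, then*

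$$\partial_{b_i}\frac{\mathbb EG}{n}=\frac{\mathbb E\,D_uG}{2n\,\omega_i(b_i)}+o(1),\tag{S8}$$

*where $u=z/\sqrt n$ and $D_u$ acts on $P_i$.*

*Proof.* Condition on $z$ throughout. The density of $A$ is proportional to

$$t^{p/2-1}(1-t)^{(n-p)/2-1}e^{nbt/2}.$$

Its logarithm has second derivative at most $2-n/2$. The Brascamp–Lieb inequality gives $\operatorname{Var}f(A)\le (C/n)\,\mathbb Ef'(A)^2$. With $\bar A=\mathbb EA$, it follows that

$$\operatorname{Var}A\le C/n,\qquad\operatorname{Var}\big((A-\bar A)^2\big)\le C/n^2 .$$

Let $\chi(t)=t-p/n-bt(1-t)$. Applying (S6) to $Ge^{nbA/2}$ gives

$$\mathbb E\,D_uG=n\,\mathbb E[\chi(A)G].\tag{S9}$$

Taking $G=1$ shows that $\mathbb E\chi(A)=0$. So $\chi(\bar A)=O(1/n)$, and $\bar A=a(b)+o(1)$.

For the variance of $G$, apply the Efron–Stein inequality to the independent variables $O_i$, $A_i$, $\mathsf B_h$ and $s_j$.

- An $L$-Lipschitz function on $SO(n-1)$, for the Frobenius norm, has variance at most $CL^2/n$ [22, Chapter 5]. So each $O_i$ contributes at most $Cn$.
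- By (S7) with $A'=\bar A$, each $A_i$ contributes at most $Cn^2\operatorname{Var}A_i\le Cn$.
- The Gaussian Poincaré inequality bounds the contribution of $\mathsf B_h$ by $hn$.
- The hints together contribute at most $Cn$.

Finally, $\partial_b\mathbb EG=\frac n2\operatorname{Cov}(A,G)$. Expanding the quadratic $\chi$ around $\bar A$ in (S9) gives

$$\frac{\mathbb E\,D_uG}n=\chi'(\bar A)\operatorname{Cov}(A,G)+b\operatorname{Cov}\big((A-\bar A)^2,G\big).$$

The last term is $O(n^{-1/2})$ by Cauchy–Schwarz. Since $\chi'(\bar A)=\omega(b)+o(1)$ and $|D_uG|\le Cn$, this proves (S8). ∎

The function $\log Z$ is regular. By symmetry under sign changes of the coordinates, its law given $z$ does not depend on $z$. Hence $\operatorname{Var}\log Z\le Cn$.

The explicit dependence of $Z$ on $b$ contributes nothing to $\partial_bF_n$, because the score $\partial_b\log Z$ has mean zero. Treating $z$ as a posterior sample in (S8), we obtain

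$$\partial_{b_i}F_n=\frac{b_i}{2\omega_i(b_i)}\,\mathbb E\left[\frac{x^{1\top}P_ix^2}{n}\cdot\frac{x^{1\top}P_i^\perp x^2}{n}\right]+o(1).\tag{S10}$$

### A.4 How the overlap splits

Fix $\epsilon$ and $\delta$, and define

$$\begin{aligned}e_n(b,h)={}&\frac{\mathbb E\|K\|_F}{n}+\sum_i\big|\partial_{b_i}F_n-H_i(b_i,\bar q)\big|\\&+\sum_i\mathbb E\left|\frac{\|P_im\|^2}{n}-q_i^\parallel(b_i,\bar q)\right|+\sum_i\mathbb E\left|\frac{\|P_i^\perp m\|^2}{n}-q_i^\perp(b_i,\bar q)\right|.\end{aligned}$$

**Lemma 3.** *$\sup_b\int_0^Be_n(b,h)\,dh\to0$.*

*Proof.* **Step 1: the total overlap.** Put

$$\kappa_n(b,h)=\frac{\mathbb E\|K\|_F^2}{n^2}+\operatorname{Var}\frac{\|m\|^2}{n}.$$

For $\eta\le1$, let $U=\frac1{n\eta}\int_h^{h+\eta}\|m_t\|^2dt$. By (S3) and the variance bound on $\log Z$, we have $\operatorname{Var}U\le C/(n\eta^2)$. Since $m$ is a martingale with $\|m\|\le\sqrt n$,

$$\mathbb E\big(U-\|m_h\|^2/n\big)^2\le4\,[\bar q(h+\eta)-\bar q(h)].$$

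The right side integrates over $h$ to at most $4\eta$. Taking $\eta=n^{-1/3}$ and using (S4) gives $\int_0^B\kappa_n\,dh\le Cn^{-1/3}$.

The function $e_n$ is bounded, by (S10). It therefore suffices to show that $e_n\to0$ along every sequence of parameters for which $\kappa_n\to0$. Fix such a sequence.

If $\Pi$ is a projection determined by the data, the posterior variance of $x^{1\top}\Pi x^2$ is

$$\operatorname{tr}(\Pi K\Pi K)+2\,m^\top\Pi K\Pi m\le3n\|K\|_F .$$

Consequently

$$\frac{x^{1\top}\Pi x^2-\|\Pi m\|^2}{n}\to0,\qquad\frac{\|m\|^2}n-\bar q\to0\qquad\text{in }L^2.\tag{S11}$$

**Step 2: the split.** Fix a view and set

$$u=\frac{x^1-x^2}{\sqrt{2n}},\qquad u'=\frac{x^1+x^2}{\sqrt{2n}},\qquad V=\|u\|^2,\qquad V_1=u^\top Pu,$$

$$\Lambda=V_1-\frac pnV-bV_1(V-V_1).$$

The joint density of $x^1$, $x^2$ and the data is proportional to $L_{x^1}L_{x^2}/Z$. Hold everything except $P$ fixed, and apply (S6) to $f=\Lambda L_{x^1}L_{x^2}/Z$. Since $x^1x^{1\top}+x^2x^{2\top}=n(uu^\top+u'u'^\top)$, the result is

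$$\mathbb E\Lambda^2=\frac{\mathbb E\,D_u\Lambda}{n}+b\,\mathbb E\Big[\Lambda\Big\{(u'^\top Pu)(u'^\top P^\perp u)-\frac1n(x^{3\top}Pu)(x^{3\top}P^\perp u)\Big\}\Big].$$

The sample $x^3$ comes from differentiating $Z$.

Both $\Lambda$ and $D_u\Lambda$ are bounded. The factor $u'^\top Pu=(x^{1\top}Px^1-x^{2\top}Px^2)/(2n)$ tends to zero in $L^2$ by Lemma 2, since each $x^{l\top}Px^l/n$ has the law of $A$. The factor $x^{3\top}Pu/\sqrt n$ tends to zero by (S11). Hence $\Lambda\to0$ in $L^2$.

On the compact set $\{0\le V_1\le V\le2,\ 0\le b\le B\}$, the equation $V_1-cV=bV_1(V-V_1)$ holds exactly when $V_1=V a(bV)$. So $V_1-Va(bV)\to0$ in probability. Lemma 2 and (S11) also give

$$V-(1-\bar q)\to0,\qquad V_1-\Big(a(b)-\frac{\|Pm\|^2}{n}\Big)\to0 .$$

Therefore $\|Pm\|^2/n-q^\parallel(b,\bar q)\to0$ and $\|P^\perp m\|^2/n-q^\perp(b,\bar q)\to0$. Substituting in (S10), and using (S11) and Lemma 1(i), gives $\partial_bF_n-H(b,\bar q)\to0$. ∎

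### A.5 Proof of Proposition 2

Fix $b$ and let $\mathcal H(t,q)=\sum_ib_iH_i(tb_i,q)$ for $t\in[0,1]$. Write $\mathcal H'$ for its derivative in $q$. By Lemma 1, $\mathcal H$ is convex and nondecreasing in $q$. Also

$$\int_0^1\mathcal H(t,q)\,dt=\Xi_b(q),\qquad 2\int_0^1\mathcal H'(t,q)\,dt=\Gamma_b(q).$$

For a continuous path $r:[0,1]\to[0,1]$, put

$$h_t=h+2\int_t^1\mathcal H'(t',r_{t'})\,dt',\qquad \bar q_t=\bar q(tb,h_t).$$

Then $h\le h_t\le h+\Gamma_b(1)$, and we take $B$ large enough to cover this range. Differentiating $F_n(tb,h_t,\epsilon)$ in $t$ gives

$$F_n(b,h,\epsilon)=\psi_\epsilon(h_0)+\int_0^1\big[\mathcal H(t,\bar q_t)-\bar q_t\,\mathcal H'(t,r_t)\big]dt+O\Big(\int_0^1e_n(tb,h_t)\,dt\Big).\tag{S12}$$

*Lower bound.* Take $r_t\equiv q$. By convexity, the integrand is at least $\mathcal H(t,q)-q\,\mathcal H'(t,q)$. Since $h_0=h+\Gamma_b(q)$, the first two terms of (S12) sum to at least $\Theta(q;b,h,\epsilon)$.

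*Upper bound.* Take $r_t=\bar q_t$. This makes $h_t$ the solution of an ordinary differential equation run backward from $h_1=h$. The solution exists and is unique, because $\bar q$ is continuous and is Lipschitz in $h$ by (S4).

Choose $q\in[0,1]$ with $\Gamma_b(q)=h_0-h$. By convexity,

$$\mathcal H(t,r_t)-r_t\,\mathcal H'(t,r_t)\le\mathcal H(t,q)-q\,\mathcal H'(t,r_t).$$

The right side integrates to $\Xi_b(q)-q\,\Gamma_b(q)/2$. So the first two terms of (S12) sum to at most $\Theta(q;b,h,\epsilon)\le F$.

*The error term.* In both cases the increasing map $h\mapsto h_t$ does not shrink distances. In the first case it is a translation. In the second, $\mathcal H'(t,\bar q(tb,\cdot))$ is nondecreasing, so two solutions cannot approach each other as $t$ decreases.

The average of the error over an interval of values of $h$ of length $\eta$ is thus at most $C\eta^{-1}\sup_b\int_0^Be_n\,dh$. This tends to zero by Lemma 3. Both $F_n$ and $\Theta$ are $\frac12$-Lipschitz in $h$, so letting $\eta\to0$ completes the proof. ∎

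### A.6 From free energy to classification error

**Lemma 4.** *Let $b\ne0$. Consider any observation of a uniform $z$ whose free energy, with the side information of Section A.2, converges to $F(b,h,\epsilon)$ for all $h$, $\epsilon$ and $\delta$. Suppose that $h>0$ and that $\Theta(\cdot\,;b,h,0)$ has a unique maximizer $q$. Then, at $\epsilon=0$,*

$$\bar q\to q,\qquad\frac{\mathbb E\|m\|_1}{n}\to1-2\Phi(-\sqrt\gamma),\qquad\text{where }\gamma=h+\Gamma_b(q).$$

*Proof.* Write $\bar q_\epsilon$ for the overlap at hint rate $\epsilon$, and keep $m$ for the posterior mean at $\epsilon=0$. The free energy is convex in $h$. By (P2), all limit points of $\bar q_\epsilon$ therefore lie between the extreme maximizers of $\Theta(\cdot\,;b,h,\epsilon)$. Hence

$$\bar q_0\to q,\qquad\lim_{\epsilon\to0}\limsup_n\,(\bar q_\epsilon-\bar q_0)=0 .$$

At any hint rate $\epsilon'\le\epsilon$, orthogonality of conditional expectations gives

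$$\frac1n\sum_j\mathbb E(\tilde m_j-m_j)^2\le\bar q_\epsilon-\bar q_0 .$$

Since $g_\delta$ is Lipschitz on $[-1,1]$, (S5) yields

$$\Big|\frac{F_n(\epsilon)-F_n(0)}\epsilon-\frac1n\sum_j\mathbb E\,g_\delta(m_j)\Big|\le C\sqrt{\bar q_\epsilon-\bar q_0}.$$

Let $n\to\infty$ and then $\epsilon\to0$. By the envelope theorem,

$$\frac1n\sum_j\mathbb E\,g_\delta(m_j)\to\mathbb E\,g_\delta\big(\tanh(\gamma+\sqrt\gamma N)\big).$$

This holds for every $\delta\in(0,1)$. Comparing power series in $\delta$ identifies the even moments of any subsequential limit law of $m_j$, with $j$ uniform. So $|m_j|$ converges in law to $|\tanh(\gamma+\sqrt\gamma N)|$. The mean of this variable is one minus twice the Bayes error of the scalar channel, which is $1-2\Phi(-\sqrt\gamma)$. ∎

## B Proof of Theorem 1

### B.1 Lower bound

**Step 1: reduction to frames.** The general linear group is not amenable, so invariance alone does not reduce the minimax problem to the projections. Following [24], we use the triangular group.

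The Hunt–Stein theorem [23] applies to a dominated model with a finite action space. If an amenable Lie group preserves the model and the loss, and acts trivially on actions, then invariant randomized rules have the same minimax risk as all randomized rules.

Upper triangular matrices $T_i$ with positive diagonal form a solvable, hence amenable, group. The action $X_i\mapsto X_iT_i$ preserves $z$ and $\mu_i^\top\Sigma_i^{-1}\mu_i$. We may therefore assume that $\hat z$ depends only on the frames $E_i$ obtained by applying Gram–Schmidt to the columns of $X_i$.

**Step 2: a least favorable prior.** Take $z$ uniform and $\Sigma_i=I$. Independently for each view, let

$$\lambda=\frac\alpha c,\qquad\sigma(t)=\frac{\lambda-1}{(1-\lambda t)^2},\qquad\text{so that}\quad\int_0^c\sigma=\frac{\alpha-c}{1-\alpha}=\Delta .$$

Let $\sigma_k$ be proportional to $\sigma(k/n)$, normalized by $\sum_{k\le p}\sigma_k=n\Delta$. The normalizing factor tends to one. Draw the coordinates of $\mu$ independently with laws $\mathcal N(0,\sigma_k/n)$. Then $\|\mu\|^2=\Delta+O_P(n^{-1/2})$, so the prior gives mass $1-o(1)$ to the parameter space.

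Given $z$, the columns of $X$ are independent with laws $\mathcal N(0,I+\sigma_kzz^\top/n)$. Let $nr_k$ be the squared distance from $z$ to the span of the first $k$ columns, and set $\tau_k=\sigma_kr_{k-1}$. Projected off the earlier columns, column $k$ is Gaussian in dimension $n-k+1$. Its variance is $1+\tau_k$ along the projection of $z$ and $1$ in the other directions. Given the past,

$$r_{k-1}-r_k\overset{d}{=}r_{k-1}\,\frac{(1+\tau_k)N^2}{(1+\tau_k)N^2+\chi^2_{n-k}} ,$$

where the chi-squared variable is independent of $N$.

This increment has conditional mean $r_{k-1}(1+\tau_k)/(n-k)+O(n^{-2})$ and conditional variance $O(n^{-2})$. The limiting equation is $r'=-r(1+\sigma(t)r)/(1-t)$ with $r(0)=1$, and its solution is $1-\lambda t$. Doob's and Gronwall's inequalities give

$$\max_{k\le p}|r_k-(1-\lambda k/n)|\to0\quad\text{in probability}.$$

In particular $A=1-r_p\to\alpha$.

A uniform frame arises from the same procedure with all $\tau_k=0$. By the chain rule and data processing,

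$$\frac1n\mathrm{KL}\big(\operatorname{Law}(E\mid z)\,\|\,\text{uniform}\big)\le\frac1{2n}\sum_k\mathbb E[\tau_k-\log(1+\tau_k)].$$

The right side converges to

$$\frac12\int_0^c\Big[\frac{\lambda-1}{1-\lambda t}-\log\frac{\lambda(1-t)}{1-\lambda t}\Big]dt=\frac12\Big[c\log\frac c\alpha+(1-c)\log\frac{1-c}{1-\alpha}\Big]=\frac I2.\tag{S13}$$

**Step 3: comparison with the tilted model.** Add the side information of Section A.2. Write $\tilde{\mathbb E}$ and $\tilde Z$ for the expectation and the averaged likelihood ratio in this frame model. Regard the tilted model at $b=w$ as a model for frames through $P_i=E_iE_i^\top$.

Lemma 2 gives $\frac1n\log C_i(w_i)\to\frac12\int_0^{w_i}a_i$. The divergence of the frame model from the tilted model, as joint laws of $z$ and the data, is

$$\sum_i\Big[\mathrm{KL}\big(\operatorname{Law}(E_i\mid z)\,\|\,\text{uniform}\big)-\frac n2w_i\,\tilde{\mathbb E}A_i+\log C_i(w_i)\Big].$$

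By (S13) and Lemma 1(iii), this is $o(n)$. Marginalizing over $z$ gives

$$0\le\tilde{\mathbb E}\log\tilde Z-\tilde{\mathbb E}\log Z\le o(n).$$

Next, couple the two models through (S7), with the same $z$, rotations and side information. In both models $A_i\to\alpha_i$, and $\log Z$ is regular. So $\tilde{\mathbb E}\log Z-\mathbb E\log Z=o(n)$. By Proposition 2, the frame model satisfies the hypothesis of Lemma 4 with $b=w$.

**Step 4: conclusion.** In the frame model with $\epsilon=0$ and any $h$, every estimator satisfies

$$\tilde{\mathbb E}|\hat z^\top z|\le\tilde{\mathbb E}\|m\|_1+\big(n\,\tilde{\mathbb E}\|K\|_F\big)^{1/2}.$$

Average over $h\in[0,\eta]$. The second term is then $o(n)$ by (S4), and Lemma 4 applies to the first for almost every $h$. As $\eta\to0$, all limit points of the maximizers are at most $q_+$, by (P2) and (P3). Hence

$$\liminf_n\mathcal R_n\ge\Phi\big(-\sqrt{\Gamma(q_+)}\big).\qquad∎$$

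### B.2 Upper bound

The loss never exceeds $1/2$, so assume $q_->0$. By (P2), we can choose $b^0\in\prod_i(0,w_i)$, arbitrarily close to $w$, such that $\Theta(\cdot\,;b^0,0,0)$ has a unique maximizer $q^0>0$. As $b^0\to w$, we have $\liminf\Gamma_{b^0}(q^0)\ge\Gamma(q_-)$. It is therefore enough to prove that

$$\limsup_n\mathcal R_n\le\Phi\big(-\sqrt{\Gamma_{b^0}(q^0)}\big).$$

Consider the *mixture model*: the tilted model with $\epsilon=0$, with $b$ uniform on the cube of side $\eta$ centered at $b^0$, and with $h$ independent and uniform on $[0,\eta]$. The quantities $m$ and $K$ are still computed given $b$ and $h$. We write $\approx$ for equality up to an error that vanishes, in $L^2$ if it is random, when $n\to\infty$ and then $\eta\to0$.

**Step 1: an estimator that uses only the projections.** Let $P=P_1$, and abbreviate $q^\parallel=q_1^\parallel(b_1^0,q^0)$ and $q^\perp=q_1^\perp(b_1^0,q^0)$. Both are positive by Lemma 1. Lemmas 3 and 4 give

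$$\frac{\|Pm\|^2}n\approx q^\parallel,\quad\frac{\|P^\perp m\|^2}n\approx q^\perp,\quad\frac{\|K\|_F}n\approx0,\quad\frac{\mathbb E\|m\|_1}n\approx1-2\Phi\big(-\sqrt{\Gamma_{b^0}(q^0)}\big).\tag{S14}$$

Define the bounded random matrices

$$T=\frac{b_1}nPzz^\top P^\perp,\qquad T^+=\frac{b_1}nP(mm^\top+K)P^\perp,\qquad\bar T=\mathbb E[T\mid P_1,\dots,P_M].$$

Here $T^+$ is the conditional mean of $T$ given the projections, $b$, $h$ and $y_h$. By (S14),

$$\mathbb E\|T^+\|_F^2\approx(b_1^0)^2q^\parallel q^\perp .$$

We show that $\bar T$ has the same second moment. Let $Z_b$ denote $Z$ at $h=\epsilon=0$, and let $G$ be the logarithm of the average of $Z_b$ over the cube. The function $G$ is regular. For each $b$ in the cube, writing $\mathbb E_b$ for expectation given $b$,

$$\mathbb E_bG=nF_n(b,0,0)+O(\log n).$$

The upper bound here is nonnegativity of relative entropy. The lower bound holds because $|\partial_{b_i}\log Z_b|\le n/2$, so the average may be restricted to a cube of side $1/n$ containing $b$.

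For $u=z/\sqrt n$, we have $D_uG=n\,u^\top\bar Tu=n\langle\bar T,T\rangle/b_1$. Thus (S8) gives

$$\partial_{b_1}\frac{\mathbb E_bG}n=\frac{\mathbb E_b\langle\bar T,T\rangle}{2b_1\omega_1(b_1)}+o(1).$$

Average this over the cube, integrating first in $b_1$. By Proposition 2, the left side converges to the average of $\partial_{b_1}F(b,0,0)$. By (P2), that average tends to $H_1(b_1^0,q^0)$ as $\eta\to0$. Lemma 1(i) now yields

$$\mathbb E\|\bar T\|_F^2=\mathbb E\langle\bar T,T\rangle\approx(b^0_1)^2q^\parallel q^\perp .$$

Since $\bar T$ is a conditional expectation of $T^+$,

$$\mathbb E\|T^+-\bar T\|_F^2=\mathbb E\|T^+\|_F^2-\mathbb E\|\bar T\|_F^2\approx0 .$$

So $\bar T$ is close to the rank-one matrix $b^0_1(Pm)(P^\perp m)^\top/n$, whose singular value is close to the positive constant $b_1^0\sqrt{q^\parallel q^\perp}$. Let $(u_L,u_R)$ be a leading pair of singular vectors of $\bar T$, and define

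$$\hat m=\sqrt{nq^\parallel}\,u_L+\sqrt{nq^\perp}\,u_R,\qquad\hat z=\operatorname{sign}(\hat m).$$

By singular vector perturbation and (S14), $\|\hat m-\varsigma m\|/\sqrt n\approx0$, where $\varsigma$ is the sign of $\hat m^\top m$. Consequently

$$\mathbb E|\hat z^\top z|\ge\mathbb E[\varsigma\,\hat z^\top z]=\mathbb E[\varsigma\,\hat z^\top m]\ge\mathbb E\|m\|_1-2\,\mathbb E\|\hat m-\varsigma m\|_1 .$$

By (S14), $\hat z$ attains the required risk in the mixture model, up to an error that vanishes with $\eta$. It uses only $P_1,\dots,P_M$.

**Step 2: simulating the mixture model.** It remains to turn the real data into projections whose joint law with $z$ is within total variation $o(1)$ of the mixture model, for fixed small $\eta$.

First multiply row $j$ of all views by an independent random sign, to be undone at the end. This makes $z$ uniform. Let $\Delta'=\mu^\top\Sigma^{-1}\mu$. The column space of $X$ has the law of the span of

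$$\sqrt{\Delta'}z+g_1,\ g_2,\ \dots,\ g_p,$$

with independent standard Gaussian vectors $g_k$. This law is invariant under orthogonal maps fixing $z$. Projecting $z$ off the first vector and then off the others shows that $1-A\to(1-c)/(1+\Delta)=1-\alpha$ in probability, uniformly over the parameter space.

We now weaken each view independently by a random rotation. Let $J$ be a uniform orthogonal conjugate of the block diagonal matrix with $\lfloor n/2\rfloor$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, padded with a zero if $n$ is odd. Draw $b$ uniformly from the corresponding side of the cube. Define $\vartheta\in(0,\pi/2)$ and $P'$ by

$$\alpha\cos^2\vartheta+c\sin^2\vartheta=a(b),\qquad P'=e^{\vartheta J}Pe^{-\vartheta J}.$$

The law of $P'$ is again invariant under rotations fixing $z$. By (S7), it suffices to show that $A'=z^\top P'z/n$, and the variable $A$ of the mixture model, both converge in total variation to $a(b)$.

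*The rotated data.* Let $u=z/\sqrt n$, and let $u_0$ be its projection onto $\ker J$. Then

$$e^{-\vartheta J}u=u_0+\cos\vartheta\,(u-u_0)-\sin\vartheta\,Ju .$$

In probability, $\|u_0\|\to0$ and $\|Ju\|\to1$. The direction of $Ju$ is uniform in $u^\perp$ and independent of $P$, so $u^\top PJu\to0$ and $\|PJu\|^2\to c$.

Thus $A'$ is a trigonometric polynomial in $\vartheta$ whose coefficients converge in probability to those of $\alpha\cos^2\vartheta+c\sin^2\vartheta$. The angle $\vartheta$ is independent of these coefficients. It has a continuous density on a compact interval where the derivative of the limit does not vanish. A change of variables and Scheffé's lemma give the claim.

*The mixture model.* Let $f$ be the density of $A$ at $b=0$, and fix $t$ in the interior of the range of $a(b)$. Then

$$b_n:=-\frac2n(\log f)'(t)\to\beta(t),\qquad-\frac1n(\log f)''(t)\to\nu:=\frac{\beta'(t)}2 .$$

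Apply Laplace's method, with domination supplied by strong log-concavity. For fixed $x\in\mathbb R$, the tilted density at $t$ with parameter $b_n+x/\sqrt n$ is

$$(1+o(1))\sqrt{\frac{n\nu}{2\pi}}\;e^{-x^2/(8\nu)} .$$

Integrating over $x$ and applying Fatou's lemma, the mixture density at $t$ has limit inferior at least $2\nu/\eta=\beta'(t)/\eta$. This is the density of $a(b)$. Since it integrates to one, convergence holds in total variation.

Applying the estimator of Step 1 to $P_1',\dots,P_M'$ and letting $\eta\to0$ completes the proof. ∎

## C Proofs for the thresholds

Since $\Psi(0)=0$, Theorem 1 gives $\limsup_n\mathcal R_n<1/2$ if $\max\Psi>0$. It gives $\mathcal R_n\to1/2$ if $\Psi<0$ on $(0,1]$.

### C.1 Proof of Proposition 1

We have $\Gamma'(q)=\sum_iw_i^2a_i'(w_i(1-q))$, so $\Gamma'(0)=\varrho$ by (S2). From (S1) and Lemma 1(iii),

$$\Psi(q)=\frac{\varrho-1}4q^2+o(q^2)\ \text{ as }q\to0,\qquad\Psi(1)=\frac12\sum_iI_i-\log2 .$$

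This proves (a).

For (b), note that $\beta''(t)=2(1-c)/(1-t)^3-2c/t^3$. This is nonpositive on $[c,\alpha]$ exactly when $(c+\Delta)^3\le c(1-c)^2$. In that case $a$ is convex on $[0,w]$. If this holds for every view, $\Gamma$ is concave. Hence $\Gamma(q)\le\varrho q\le q<\varphi^{-1}(q)$ for $0<q<1$. ∎

### C.2 Proof of Corollary 1

**Existence of the threshold.** By Lemma 1(ii), $\Psi(q)$ is strictly increasing in $\Delta$ for each $q>0$. Let $\Delta^\star=\inf\{\Delta:\max\Psi>0\}$. Then $q_+=0$ below $\Delta^\star$ and $q_->0$ above it. The threshold is finite because $I\to\infty$ as $\Delta\to\infty$. It is positive because $\sup_q\Gamma'(q)<1$ for small $\Delta$.

**The jump.** By (S2), $\Gamma'(q)\le(1-c)/(1-q)^2$. A positive maximizer therefore satisfies

$$q=\varphi(\Gamma(q))<\Gamma(q)\le\frac{(1-c)q}{1-q}.$$

This forces $\Gamma(q)>q>c$, which gives the stated bound on the risk.

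**The limit $c\to1$.** We have $\max\Psi>0$ if $I>2\log2$. Since positive maximizers exceed $c$, we have $\max\Psi>0$ only if $I>\int_0^c\varphi^{-1}$. By (S1), the value of $I$ at $\Delta^\star$ thus tends to $\log4$. Finally,

$$I=(1-c)\log(1+\Delta)+c\log(c/\alpha),$$

and the last term lies between $c\log c$ and $0$. Hence $(1-c)\log(1+\Delta^\star)\to\log4$.

**The limit $c\to0$.** For $q<1$, write $q=\alpha x+q^\perp$, where $\alpha x=q^\parallel(w,q)$ and $q^\perp=q^\perp(w,q)$. The quadratic equation for $a$ gives $\Gamma(q)=q/(1-q)-g$, where

$$g=\frac c\alpha\cdot\frac x{1-x}=\frac{1-c}{1-\alpha-q^\perp}-\frac{1-c}{1-\alpha}\ \ge\ q^\perp .$$

The quantities $x$, $g$ and $q^\perp$ all increase with $q$. By (S1), $\varphi^{-1}(q)=q/(1-q)-\frac23q^3+O(q^4)$. Integrating with $dq=\alpha\,dx+dq^\perp$ gives, for small $q$,

$$2\Psi(q)=\frac{q^4}6\big(1+O(q)\big)-c\,[-\log(1-x)-x]-R,\qquad\frac{(q^\perp)^2}2\le R\le g^2 .$$

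Set $\Delta=(\kappa c)^{1/4}$ with $\kappa$ fixed, so that $\alpha^4\sim\kappa c$.

If $\kappa>6\theta$, choose $q$ so that $x$ is the minimizer defining $\theta$. Then $g=O(c^{3/4})$, and

$$2\Psi(q)\ge c\,\big[(\kappa/6-\theta)x^4-o(1)\big]>0 .$$

If $\kappa<6\theta$, every maximizer satisfies $q^\perp\le q\le\Gamma(1)\le\Delta\to0$. For any $\eta>0$ we have $q^4\le(1+\eta)(\alpha x)^4+C_\eta(q^\perp)^4$. Therefore

$$2\Psi(q)\le cx^4\Big[\frac{(1+\eta)\kappa}6-\theta+o(1)\Big]-(q^\perp)^2\Big[\frac12-o(1)\Big].$$

This is nonpositive when $\eta$ and then $c$ are small enough. The two cases together give $\Delta^\star(c)\sim(6\theta c)^{1/4}$. ∎
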